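# Group Fairness on Every Task from One Task per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2025) study reinforcement learning in which demographic groups must receive nearly equal returns on each of $M$ tasks throughout training. Their theory observes all $M$ rewards in every episode, while their continuous-control experiments sample one task per episode. We ask what it costs to stay fair on tasks that are not being observed.

If the observed task follows a fixed schedule, every fair learner has regret of order $\sqrt{SA\cdot M\cdot K}$, for $S$ states, $A$ actions and $K$ episodes. If the learner chooses the task, the product becomes a sum. We give an algorithm that, with high probability, is fair on all tasks in every episode. With known transitions, a fixed number of groups, horizon $H$ and fairness slack $\gamma$, its regret is $\tilde O(H^2\sqrt{(SA+M)K}/\gamma)$, and we prove a matching lower bound. Unknown transitions add a term that depends only logarithmically on $M$.

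## 1 Introduction

A deployed policy is usually judged on many criteria, and parity between groups on one criterion says little about the others. Song et al. (2025) therefore impose demographic parity on every task. Their finite-horizon algorithm certifies each policy with separate estimates for every task and state-action pair. This is affordable when each episode reports every reward. Two scenarios show why it may not.

**Scenario 1: Surveys in Recommender Systems.** A platform promises comparable service on hundreds of satisfaction measures, but can ask a user only one question per session.

**Scenario 2: Human Evaluation of Language Models.** A model must serve all groups equally well under a long rubric, but a rater grades each conversation on only one item.

The same restriction appears in the experiments of Song et al., where episodes are divided between tasks at a fixed ratio and the baseline alternates between constraints. This suggests a question: *can a learner be fair on all tasks in every episode while observing them one at a time, without paying for each task at each state-action pair?*

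We show that it can, and that choosing the observed task adaptively is necessary. We treat any budget of $b$ observed tasks per episode, from $b=1$ to the full-feedback case $b=M$.

## 2 Related Works

**Zero-Violation Reinforcement Learning.** Satija et al. (2023) and Song et al. (2025) adapt the optimistic-pessimistic method of Liu et al. (2021) to group fairness. For a constrained Markov decision process (MDP), that method has leading regret $\tilde O(H^3\sqrt{S^3AK}/\gamma)$. Bura et al. (2022) improved this to $\tilde O(H^3S\sqrt{AK}/\gamma)$, and Yu et al. (2024) to $\tilde O(H^{5/2}S\sqrt{AK}/\gamma)$. Li et al. (2026) consider several objectives and constraints. These works observe every constraint in every episode. Eaton et al. (2025) address the computational cost of very many fairness constraints.

**Adaptive Task Sampling.** Additive complexity is familiar when only the final output must be good. Examples include matrix games (Grigoriadis and Khachiyan, 1995; Auer et al., 2002) and multi-distribution learning (Haghtalab et al., 2022). Corrado et al. (2026) apply adaptive task sampling to multi-task reinforcement learning. The game-theoretic methods evaluate their current iterates. Those iterates can be unfair, so we cannot execute them.

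**Online Learning Techniques.** We use mirror descent on occupancy measures (Zimin and Neu, 2013), implicit exploration (Neu, 2015), and a moving comparator (Herbster and Warmuth, 2001). Our discounted observations play the role of the upper occupancy bounds of Jin et al. (2020). Executing a running average appears in Cutkosky (2019) and in Cai et al. (2025), whose last-iterate rate under bandit feedback is $K^{-1/5}$. Cancelling one learner's variance with another's negative regret goes back to Agarwal et al. (2017).

Our new ingredient is a penalty on the ratio between the current iterate and the executed average. To our knowledge, the resulting bound is the first that combines per-episode feasibility with regret additive in the numbers of constraints and state-action pairs under this feedback.

## 3 Multi-Task Group Fairness with Partial Task Feedback in Finite-horizon MDP

### 3.1 Preliminaries

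There are $Z\ge2$ groups. Group $z$ has a known initial distribution $\mu_z$ and step-dependent transitions $P_z$. Task $m\in[M]$ has unknown mean rewards $r_m(h,s,a)\in[0,1]$, shared by the groups. A policy $\pi$ is a list of randomized Markov policies, one for each group.

We write $x=(z,h,s,a)$ and use the notation $P(s'|x)$ and $r_m(x)$. There are $L=ZH$ *layers* $(z,h)$ and $D=LSA$ indices $x$. For a kernel $Q$ whose rows sum to at most one, the *flow* $q=q^{\pi,Q}$ is defined by

$$q(z,1,s,a)=\mu_z(s)\pi_{z,1}(a|s),\qquad q(z,h+1,s',a')=\pi_{z,h+1}(a'|s')\sum_{x\text{ in layer }(z,h)}q(x)Q(s'|x).$$

For fixed $Q$, the flows form a polytope. The true occupancy measure is $p^\pi=q^{\pi,P}$, and $\|p^\pi\|_1=L$.

Before episode $k$, the learner chooses a policy $\pi^k$ and at most $b\le M$ tasks. It observes one trajectory for each group. For each chosen task $m$ and visited $x$, it also observes a reward $R_{k,m}(x)\in[0,1]$. Given the past, the learner's choices and the trajectories, this reward has mean $r_m(x)$. Rewards may be correlated within an episode. Deterministic rewards, as in Song et al., are a special case.

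### 3.2 Group Fairness

For $c=(m,i,j)$ with groups $i\ne j$, let

$$\sigma_c(x)=\mathbf 1\{z=i\}-\mathbf 1\{z=j\},\qquad g_c=\sigma_c r_m,\qquad G_c(d)=\langle d,g_c\rangle-\epsilon ,$$

where $\epsilon\in(0,H]$ is the fairness threshold. Let $\mathcal C$ consist of these triples and a dummy index $0$, with $g_0=0$ and $G_0\equiv0$.

A policy is *fair* if $G_c(p^\pi)\le0$ for all $c$. This says that any two groups' returns differ by at most $\epsilon$ on every task.

Put $\bar r=\frac1M\sum_mr_m$ and $V(\pi)=\langle p^\pi,\bar r\rangle$. This is the objective of Song et al. divided by $M$. Let $\pi^*$ maximize $V$ over fair policies, and write $V^*=V(\pi^*)$ and $p^*=p^{\pi^*}$. We study the task-averaged regret

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*-V(\pi^k)\big).$$

### 3.3 Algorithm for Zero-Constraint Violation with Partial Task Feedback

We keep the assumption made by Song et al.

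**Assumption 1.1 (Initial strictly fair policy).** The learner knows a policy $\pi^0$ and a number $\epsilon^0\in[0,\epsilon)$ that bounds all of its return gaps. We write $\gamma=\epsilon-\epsilon^0$.

Define

$$W=\begin{cases}SA+M/b&\text{if $P$ is known,}\\ H^2S^2A+M/b&\text{if $P$ is unknown.}\end{cases}$$

For a confidence parameter $\delta\in(0,1)$, set

$$\iota=\ln\frac{8MZDSK}{\delta},\quad \eta=\frac1{\sqrt{WK}},\quad \kappa=\eta W,\quad\theta=\frac{\eta}{168L},\quad\alpha=\frac{\gamma}{2L},$$

$$\Gamma=L\sqrt{WK}=L/\eta=\kappa LK,\qquad C=6000\,\Gamma\iota^2,\qquad K_0=\lceil4C/\gamma\rceil .$$

**Conservative Model Construction.** Let $n_k(x)$ be the larger of $1$ and the number of visits to $x$ before episode $k$. Let $\hat P_k$ be the empirical kernel, with zero rows at unvisited indices. Entrywise, define

$$\underline P_k=\max_{j\le k}\Big(\sqrt{\hat P_j}-\sqrt{\iota/n_j}\Big)_+^2,\qquad \overline P_k=\Big(\sqrt{\hat P_k}+\sqrt{\iota/n_k}\Big)^2 .$$

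If $P$ is known, set $\underline P_k=\overline P_k=P$ and read their ratio as $1$. Let $\mathcal D_k$ be the polytope of flows under $\underline P_k$.

**Averaged Policy Execution.** The algorithm maintains candidates $d_k\in\mathcal D_k$, which need not be fair. It executes the Markov policy

$$\pi^k_{z,h}(a|s)\ \propto\ \sum_{j\le k}d_j(z,h,s,a),\tag{1}$$

and follows $\pi^0$ at states where all these sums vanish. Let

$$u_k=q^{\pi^k,\underline P_k},\qquad \rho_k(x)=\frac{d_k(x)}{u_k(x)+\eta},\qquad\chi_k=\langle d_k,\rho_k\rangle .$$

The quantity $\chi_k$ controls the variance of evaluating $d_k$ with data from $\pi^k$.

**Task Selection.** The algorithm also maintains a distribution $\lambda_k$ on $\mathcal C$. Write $\lambda_k[m]=\sum_{i\ne j}\lambda_k(m,i,j)$. It draws $b$ tasks independently from

$$\nu_k(m)\propto\lambda_k[m]+1/M .$$

If task $m$ is drawn $t_{k,m}$ times, set $\hat r_{k,m}(x)=t_{k,m}R_{k,m}(x)/(b\nu_k(m))$. Unobserved entries are set to zero.

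For a visited $x$, let $I_k(x)$ be the product of $\underline P_k/\overline P_k$ over the earlier transitions of that group's trajectory. For an unvisited $x$, let $I_k(x)=0$.

For $c=(m,i,j)$, define

$$\hat G_k(c)=\sum_x\rho_k(x)I_k(x)\sigma_c(x)\hat r_{k,m}(x)-\epsilon,\qquad v_k(c)=2\theta^2L(\chi_k+L)\Big(1+\frac1{b\nu_k(m)}\Big),$$

and set $\hat G_k(0)=v_k(0)=0$. The update is

$$\lambda_{k+1}(c)\propto\lambda_k(c)e^{\phi_k(c)},\qquad\phi_k(c)=\mathrm{clip}_{[-1,1]}\big(\theta\hat G_k(c)\big)+v_k(c).\tag{2}$$

**Ratio Penalty Design.** The estimated Lagrangian loss is

$$\hat\ell_k(x)=\frac{I_k(x)Y_k(x)}{u_k(x)+\eta},\qquad Y_k(x)=2+\sum_{c=(m,i,j)}\lambda_k(c)\sigma_c(x)\hat r_{k,m}(x)-\frac\alpha M\sum_m\hat r_{k,m}(x).$$

With $\Phi(d,d')=\sum_x\big[(d+\eta)\ln\frac{d+\eta}{d'+\eta}-d+d'\big](x)$, the next candidate is

$$d_{k+1}=\arg\min_{d\in\mathcal D_{k+1}}\ \eta\langle d,\hat\ell_k+\kappa\rho_k\rangle+\Phi(d,d_k).\tag{3}$$

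The penalty $\kappa\rho_k$ is what makes the bound additive. The variance in (2) is proportional to $(M/b)\chi_k$, and $\chi_k$ can grow with $SA$. The penalty charges the candidate exactly $\kappa\chi_k$, which pays for this variance. It charges any fixed comparator little, because $u_k$ dominates the running average of the candidates and so $\sum_k\rho_k(x)$ telescopes.

### 3.4 Theoretical Guarantees

The first result covers every task, whether or not it is observed.

**Theorem 1.1 (Fairness violation).** *Under Assumption 1.1, with probability at least $1-\delta$, all of $\pi^1,\dots,\pi^K$ are fair.*

**Theorem 1.2 (Regret bound).** *On the same event, $V^*-V(\pi^k)\le2LK_0/k$ for every $k\le K$, and*

$$\mathrm{Reg}(K)=O\Big(\frac{Z^2H^2}{\gamma}\sqrt{WK}\,\iota^3\Big).$$

A learner has a *fixed schedule* if its sequence of observed tasks is chosen, possibly at random, before learning starts. Alternation and sampling at a fixed ratio are examples.

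**Theorem 1.3 (Lower bounds).** *Let $Z=2$, $S,M\ge2$, $A\ge9$, $\epsilon^0=0$ and $\gamma=\epsilon\le H/32$. Suppose a learner knows $P$ and, on every instance, is fair in all episodes with probability at least $0.9$. Then on some instance, with probability at least $1/4$,*

$$\mathrm{Reg}(K)\ge c_0\min\Big\{HK,\ \frac{H^2}{\gamma}\sqrt{(SA+M/b)K}\Big\},$$

*where $c_0>0$ is an absolute constant. If the learner has a fixed schedule, the same holds with $SA\cdot M/b$ in place of $SA+M/b$.*

The proofs are in Appendix B. For two groups, the theorems have three consequences.

1. **Known transitions.** The minimax regret is determined up to logarithms in $S,A,H,M,b,K$ and $\gamma$. When $M\le SA$, observing one task per episode achieves the same rate as observing all of them.

2. **Unknown transitions.** The regret is $\tilde O\big((H^3S\sqrt{AK}+H^2\sqrt{MK/b})/\gamma\big)$. The second term is optimal, so the whole bound is optimal when $M/b\ge H^2S^2A$. The first term matches the full-feedback rate of Bura et al. It is a factor $\sqrt S$ below that of Song et al. and a factor $\sqrt H$ above that of Yu et al.

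3. **Most rewards need never be seen.** Fix $H$ and $\gamma$, and take $b=1$ and $M\ge H^2S^2A$. After $K=\tilde O(M/\tau^2)$ fair episodes, $\pi^K$ is $\tau$-optimal. The learner has then seen only an $\tilde O(1/(\tau^2SA))$ fraction of the entries $r_m(h,s,a)$.

## 4 Conclusion

Fairness on many tasks can be maintained in every episode while observing only one of them. The number of tasks multiplies the number of state-action pairs under a fixed schedule, and adds to it under adaptive selection. We have not determined the optimal dependence on $Z$, or the optimal dependence on $S$ and $H$ when transitions are unknown and $M/b<H^2S^2A$.

# Supplementary Materials

## A Algorithm for Finite-horizon MDP Problem

**Algorithm 1.** Let $\lambda_{K_0+1}$ be uniform on $\mathcal C$. For $k=1,\dots,K$:

1. If $k\le K_0+1$, set $d_k=q^{\pi^0,\underline P_k}$.
2. Form $\pi^k$ by (1). If $k>K_0$, draw $b$ tasks from $\nu_k$.
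3. Execute $\pi^k$, and compute $\underline P_{k+1}$ and $\overline P_{k+1}$.
4. If no stochastic kernel lies between these two bounds, execute $\pi^0$ in all remaining episodes.
5. Otherwise, if $k>K_0$, apply (2) and (3).

Each episode requires one convex program in $D$ variables and an update of at most $MZ^2$ weights.

## B Proofs for the Finite-Horizon Setting

Write $p_k=p^{\pi^k}$, and let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. Products, ratios and square roots of vectors are taken entrywise.

For $k\le K_0$ we have $\pi^k=\pi^0$ and $u_k=d_k$, so $\chi_k\le L$. Theorems 1.1 and 1.2 are immediate if $K_0\ge K$. We therefore assume $K_0<K$, which gives

$$\eta\le\kappa\le1/16,\qquad\ln(1+1/\eta)\le\ln(1+K)\le\iota .$$

Define

$$P_k^\circ=P\,\underline P_k/\overline P_k,\qquad u^\circ_k=q^{\pi^k,P_k^\circ},$$

$$B_k=\sum_x(d_k-\rho_ku_k^\circ)(x),\qquad e_k=L-\|d_k\|_1,\qquad U_t=\kappa\sum_{k\le t}\chi_k .$$

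Summing over trajectories shows that $\mathbb E_kI_k=u_k^\circ$. The quantity $B_k$ bounds the bias of the estimates, and $e_k$ is the mass missing from the candidate.

### B.1 High Probability Good Event

Let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables. Chernoff's bound and the inequality $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\iota/n}$ with probability at least $1-2e^{-\iota}$. Take a union bound over entries and sample sizes. Except with probability $2DSKe^{-\iota}$,

$$\underline P_k\le P\le\overline P_k\quad\text{for all }k\le K+1.\tag{4}$$

When (4) holds at episode $k$, we have $0\le I_k\le1$ and $P_k^\circ\le\underline P_k\le P$. Hence $u_k^\circ\le u_k\le p_k$.

Appendix C applies Lemma 5 at most $|\mathcal C|+5\le MZ^2+5$ times. Each process is stopped at the first episode at which (4) fails, an event determined before that episode starts.

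Let $\mathcal E$ be the event that (4) and all these applications hold. By the choice of $\iota$, $\Pr(\mathcal E)\ge1-\delta$.

### B.2 Proof for Theorem 1.1

Work on $\mathcal E$. Fix $t>K_0$, and let $\sum'$ denote summation over $K_0<k\le t$.

Let $\tilde p_k$ be the true occupancy measure of a policy whose flow under $\underline P_k$ is $d_k$. For $k\le K_0$, take this policy to be $\pi^0$. Then $\tilde p_k\ge d_k$ and $\|\tilde p_k-d_k\|_1=e_k$. Set

$$F_t=\max_{c\in\mathcal C}{\sum}'G_c(\tilde p_k),\qquad R_t={\sum}'\big(V^*-\langle\tilde p_k,\bar r\rangle\big),\qquad E_t=\sum_{k\le t}e_k .$$

The dummy index ensures that $F_t\ge0$.

**Part 1: The candidates have small total violation.** Let $\ell_k=2+\sum_c\lambda_k(c)g_c-\alpha\bar r$. Since $\pi^*$ is fair,

$$\langle d_k-p^*,\ell_k\rangle\ge-2e_k+\sum_c\lambda_k(c)G_c(d_k)+\alpha\big(V^*-\langle\tilde p_k,\bar r\rangle\big).$$

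Also $G_c(\tilde p_k)\le G_c(d_k)+e_k$. Adding Lemmas 3 and 4 therefore gives

$$F_t+\alpha R_t+\frac\kappa2{\sum}'\chi_k\le673\,\Gamma\iota+6{\sum}'B_k+3{\sum}'e_k .$$

The first $K_0$ episodes contribute at most $\kappa LK=\Gamma$ to $U_t$. By Lemma 2,

$$F_t+\alpha R_t+U_t/2\le683\,\Gamma\iota+72\,\iota\sqrt{\Gamma U_t}.$$

Since $72\iota\sqrt{\Gamma U_t}\le U_t/4+5184\,\Gamma\iota^2$, we obtain

$$F_t+\alpha R_t+U_t/4\le C.\tag{5}$$

Now consider

$$\frac{\sum'\tilde p_k+(F_t/\gamma)\,p^{\pi^0}}{t-K_0+F_t/\gamma}.$$

This is a convex combination of occupancy measures. It is fair because $G_c(p^{\pi^0})\le-\gamma$ for $c\neq0$. Its value is therefore at most $V^*\le L$, which gives $R_t\ge-LF_t/\gamma$. Equivalently, $\alpha R_t\ge-F_t/2$.

Substituting this into (5), and applying Lemma 2 once more, yields

$$F_t\le2C,\qquad\alpha R_t\le C,\qquad U_t\le4C,\qquad E_t\le8\iota\sqrt{4\Gamma C}+\Gamma\iota\le C.\tag{6}$$

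**Part 2: The executed policy is fair.** By Lemma 1, $tp_t\ge tu_t\ge\sum_{k\le t}d_k$. The vector $\sum_{k\le t}\tilde p_k$ also dominates $\sum_{k\le t}d_k$. Both dominating vectors have mass $tL$, so

$$\Big\|tp_t-\sum_{k\le t}\tilde p_k\Big\|_1\le2E_t.\tag{7}$$

Hence, for every $c\ne0$,

$$t\,G_c(p_t)\le-K_0\gamma+F_t+2E_t\le-K_0\gamma+4C\le0 .$$

For $t\le K_0$, the executed policy is $\pi^0$, which is fair. ∎

### B.3 Proof for Theorem 1.2

For $t>K_0$, inequalities (6) and (7) give

$$t\big(V^*-V(\pi^t)\big)\le LK_0+R_t+2E_t\le LK_0+\frac{2LC}{\gamma}+2C\le2LK_0 .$$

The last step uses $C\le\gamma K_0/4$ and $\gamma\le L$. For $t\le K_0$, the left side is at most $LK_0$. Dividing by $t$ and summing gives

$$\mathrm{Reg}(K)\le2LK_0(1+\ln K)=O\big(L^2\sqrt{WK}\,\iota^3/\gamma\big).\qquad∎$$

### B.4 Proof for Theorem 1.3

All states are absorbing. Group 1 starts uniformly in $\{1,\dots,S-1\}$, and group 2 starts in state $S$. One action is *idle* and pays zero on every task. The policy $\pi^0$ always idles. The other $A-1$ actions are *active*.

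Put $\Delta_0=4\epsilon/H\le1/8$. In state $S$, active actions pay exactly $1/2$. In the other states, they pay Bernoulli rewards with mean $1/2+\omega_m(h,s,a)$, where $0\le\omega_m\le2\Delta_0$. At least one task has $\omega_m\equiv0$. These means lie in $[1/2,3/4]$, where $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$.

For a policy $\pi$, let $f_z$ be the expected fraction of active steps of group $z$. Let $H\bar\omega_m$ be the expected sum of $\omega_m$ over the active steps of group 1.

Fairness on a task with $\omega_m\equiv0$ gives $f_2-f_1\le\Delta_0/2$. Fairness on any other task then gives

$$\bar\omega_m\le\Delta_0/2.\tag{8}$$

Moreover, $V(\pi)/H=(f_1+f_2)/2+\frac1M\sum_m\bar\omega_m$.

In each instance on which we measure regret below, group 1 can achieve $f_1=1/2$ with equality in (8) for every task with $\omega_m\not\equiv0$. Together with $f_2=1/2+\Delta_0/2$, this is a fair policy. Comparing with it, every fair $\pi$ satisfies

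$$V^*-V(\pi)\ge H(1/2-f_1).\tag{9}$$

**Part 1: A hidden task.** Let $\omega_1\equiv0$ and $\omega_m\equiv\Delta_0$ for $m\ge2$. In each episode, each task draws one independent Bernoulli variable and pays it at all active steps of group 1.

Some task $m\ge2$ is observed in at most $2bK/M$ episodes in expectation. Form an alternative instance by raising its offset to $\Delta_0+\Delta$, where

$$\Delta=\min\Big\{\Delta_0,\ \tfrac18\sqrt{M/(bK)}\Big\}.$$

By the chain rule, the KL divergence between the two transcripts is at most $\frac{2bK}M\cdot\frac{16}3\Delta^2\le\frac16$. By Pinsker's inequality, their total variation distance is below $0.3$.

In the alternative instance, (8) forces every fair policy to satisfy

$$f_1\le\frac{\Delta_0}{2(\Delta_0+\Delta)}\le\frac12-\frac{\Delta}{4\Delta_0}.$$

So in the original instance, with probability at least $0.9-0.3-0.1=0.5$, all executed policies satisfy this inequality and are fair. By (9),

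$$\mathrm{Reg}(K)\ge\frac{HK\Delta}{4\Delta_0}.$$

**Part 2: Hidden actions.** Fix a task $m^\circ$ that is observed in at most $K'$ episodes in expectation on every instance. For a general learner we take $K'=K$. For a fixed schedule, some task allows $K'=bK/M$.

Now let all rewards be independent. For each $h$ and each $s<S$, draw an active action $a_{h,s}$ uniformly and independently. All offsets vanish except

$$\omega_{m^\circ}(h,s,a)=\Delta_0+\Delta\,\mathbf 1\{a\ne a_{h,s}\},\qquad\Delta=\min\Big\{\Delta_0,\ \tfrac1{16}\sqrt{(S-1)(A-1)/K'}\Big\}.$$

Let $y_k$ be the average of $\pi^k_{1,h}(a_{h,s}|s)$ over these pairs $(h,s)$, and let $y=\frac1K\sum_ky_k$.

Fix $(h,s)$ and all the other hidden actions. Compare with the reference instance in which every active action at $(h,s)$ has offset $\Delta_0+\Delta$. In that instance, task $m^\circ$ is observed at $(h,s)$ at most $K'/(S-1)$ times in expectation. Averaging Pinsker's inequality over $a_{h,s}$ and using Jensen's inequality gives

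$$\mathbb E\Big[\frac1K\sum_k\pi^k_{1,h}(a_{h,s}|s)\Big]\le\frac1{A-1}+\sqrt{\frac{8\Delta^2K'}{3(S-1)(A-1)}}\le\frac14 .$$

Thus some choice of hidden actions has $\mathbb Ey\le1/4$. By Markov's inequality, with probability at least $3/8-0.1>1/4$, we have $y\le2/5$ and all executed policies are fair.

In episode $k$, inequality (8) reads $f_1(\Delta_0+\Delta)-y_k\Delta\le\Delta_0/2$. By (9),

$$\mathrm{Reg}(K)\ge HK\Big(\frac12-y\Big)\frac{\Delta}{\Delta_0+\Delta}\ge\frac{HK\Delta}{20\Delta_0}.$$

Substitute $\Delta_0=4\gamma/H$. The larger of the bounds from Part 1 and from Part 2 with $K'=K$ proves the first claim. Part 2 with $K'=bK/M$ proves the second. ∎

## C Lemmas for the Averaged Policy and the Two Updates

All statements in this appendix hold on $\mathcal E$, simultaneously for all $t\le K$. As before, $\sum'$ runs over $K_0<k\le t$.

**Lemma 1 (Coverage).** *We have $ku_k\ge\sum_{j\le k}d_j$. Consequently, $\rho_k\le K$ and $\sum_{k\le t}\rho_k(x)\le K\iota$ for every $x$.*

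*Proof.* Put $N_k=\sum_{j\le k}d_j$ and use induction on $h$. At $h=1$, both $N_k$ and $ku_k$ have state marginal $k\mu_z$. Since $\underline P_j\le\underline P_k$ for $j\le k$, the marginal of $N_k$ at a state $s'$ in the next layer is

$$\sum_{j\le k}\sum_xd_j(x)\underline P_j(s'|x)\le\sum_xN_k(x)\underline P_k(s'|x)\le k\sum_xu_k(x)\underline P_k(s'|x).$$

By (1), both vectors divide their state marginals among actions according to $\pi^k$. This proves the first claim, and $\rho_k\le k$ follows from it. Finally,

$$\sum_{k\le t}\rho_k(x)\le K\sum_{k\le t}\frac{d_k(x)}{N_k(x)+K\eta}\le K\ln(1+1/\eta)\le K\iota.\qquad∎$$

**Lemma 2 (Model error).** *Each of $\sum_{k\le t}B_k$ and $\sum_{k\le t}e_k$ is at most $8\iota\sqrt{\Gamma U_t}+\Gamma\iota$.*

*Proof.* Lemma 1 gives

$$\eta\sum_{k\le t}\|\rho_k\|_1\le\eta DK\iota=\Gamma\iota\cdot SA/W.\tag{10}$$

If $P$ is known, then $e_k=0$ and $B_k=\eta\|\rho_k\|_1$, so (10) proves the claim.

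Otherwise, put $\beta_k(x)^2=4S\iota/n_k(x)$ and $s_k^2=\langle p_k,\beta_k^2\rangle$. Entrywise,

$$0\le\sqrt P-\sqrt{\underline P_k}\le\sqrt P-\sqrt{P_k^\circ}\le\sqrt{\overline P_k}-\sqrt{\underline P_k}\le2\sqrt{\iota/n_k}.$$

Hence row $x$ of each of these differences has Euclidean norm at most $\beta_k(x)$.

We compare $p_k$ with $u_k^\circ$ one layer at a time, using

$$\Big(\sqrt{\textstyle\sum_i a_i}-\sqrt{\textstyle\sum_i a_i'}\Big)^2\le\sum_i\Big(\sqrt{a_i}-\sqrt{a_i'}\Big)^2 .$$

By this inequality, applying the same substochastic kernel to two vectors does not increase the Euclidean distance between their square roots. It also shows that applying $P_k^\circ$ instead of $P$ to one layer of $p_k$ creates a distance of at most $(\sum_{x\text{ in the layer}}p_k\beta_k^2)^{1/2}$.

Add these increments over the earlier layers of each group, apply Cauchy–Schwarz, and sum over layers. This gives

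$$\|\sqrt{p_k}-\sqrt{u_k^\circ}\|_2\le Hs_k.$$

We have $d_k=\rho_k(u_k+\eta)$ and $\langle\rho_k^2,u_k\rangle\le\chi_k$. Also $u_k-u_k^\circ\le2\sqrt{u_k}(\sqrt{p_k}-\sqrt{u_k^\circ})$. Therefore

$$B_k=\eta\|\rho_k\|_1+\langle\rho_k,u_k-u_k^\circ\rangle\le\eta\|\rho_k\|_1+2Hs_k\sqrt{\chi_k}.$$

By Cauchy–Schwarz, row $x$ of $\underline P_k$ misses mass at most $\min\{1,2\beta_k(x)\}$. Lost mass is absent from at most $H$ later layers, so

$$e_k\le H\eta\|\rho_k\|_1+2H\langle\rho_ku_k,\beta_k\rangle\le H\eta\|\rho_k\|_1+2Hs_k\sqrt{\chi_k}.$$

For each $x$, the sum of $1/n_k(x)$ over the episodes that visit $x$ is at most $2+\ln K\le\iota$. Lemma 5(b) then gives $\sum_k\langle p_k,1/n_k\rangle\le2D\iota+2L\iota\le4D\iota$. Thus

$$H^2\sum_ks_k^2\le16LH^2S^2A\iota^2\le16LW\iota^2=16\kappa\Gamma\iota^2.$$

By Cauchy–Schwarz, $\sum_{k\le t}2Hs_k\sqrt{\chi_k}\le8\iota\sqrt{\Gamma U_t}$. Combining this with (10) and $HSA\le W$ completes the proof. ∎

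The next two proofs use the following facts. The tasks are drawn independently of the trajectories, so $\mathbb E_k[I_k\hat r_{k,m}]=u_k^\circ r_m$. The normalizing constant of $\nu_k$ is at most $2$, and at most $L$ indices are visited in an episode. Hence

$$\lambda_k[m]+1/M\le2\nu_k(m),\qquad\mathbb E_k\langle\rho_k,I_k\rangle^2\le L\langle\rho_k^2,u_k^\circ\rangle\le L\chi_k.\tag{11}$$

**Lemma 3 (Candidate update).** *With $\ell_k=2+\sum_c\lambda_k(c)g_c-\alpha\bar r$,*

$${\sum}'\langle d_k-p^*,\ell_k\rangle+\frac{3\kappa}4{\sum}'\chi_k\le168\,\Gamma\iota+4{\sum}'B_k .$$

*Proof.* By (11) and $\sum_mt_{k,m}=b$, we have $Y_k\in[0,4]$. Also $\ell_k\in[0,4]$ and $\mathbb E_k[I_kY_k]=u_k^\circ\ell_k$.

Put $f_k=\hat\ell_k+\kappa\rho_k\ge0$ and $d_k^*=q^{\pi^*,\underline P_k}\in\mathcal D_k$. The sequence $d_k^*$ is nondecreasing and bounded by $p^*$, so its total $\ell_1$ movement is at most $L$. On $[0,1]^D$, the function $\Phi$ is $\iota$-Lipschitz in its first argument with respect to $\ell_1$. Therefore

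$${\sum}'\big[\Phi(d_{k+1}^*,d_k)-\Phi(d_{k+1}^*,d_{k+1})\big]\le2L\iota+L\iota .$$

Apply Lemma 6 with comparator $d_{k+1}^*$, and use $\langle d_{k+1}^*,f_k\rangle\le\langle p^*,f_k\rangle$. With $T_k=\eta\langle d_k+\eta,\hat\ell_k^2\rangle$, we obtain

$${\sum}'\langle d_k-p^*,f_k\rangle\le3\Gamma\iota+{\sum}'T_k+\eta\kappa^2{\sum}'\langle d_k+\eta,\rho_k^2\rangle.\tag{12}$$

*The penalty.* We have $\langle d_k,\kappa\rho_k\rangle=\kappa\chi_k$, while Lemma 1 gives

$${\sum}'\langle p^*,\kappa\rho_k\rangle\le\kappa LK\iota=\Gamma\iota.$$

Since $\eta\rho_k\le d_k\le1$, the last term in (12) is at most $2\kappa^2\sum'\chi_k\le\frac\kappa8\sum'\chi_k$.

*The stability term.* We have $0\le T_k\le32L/\eta=32\Gamma$ and $\mathbb E_kT_k\le16\eta(\|\rho_k\|_1+D)$. By (10), these conditional means sum to at most $32\Gamma\iota$. Lemma 5(a) gives $\sum'T_k\le96\,\Gamma\iota$.

*The candidate's loss.* The variable $\langle d_k,\hat\ell_k\rangle$ is nonnegative, with conditional mean at least $\langle d_k,\ell_k\rangle-4B_k$. By (11), its conditional second moment is at most $16L\chi_k$. Lemma 5(c) with $s=\kappa/(64L)$, together with $L/\kappa\le\Gamma$, gives

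$${\sum}'\langle d_k,\ell_k-\hat\ell_k\rangle\le4{\sum}'B_k+\frac\kappa8{\sum}'\chi_k+64\,\Gamma\iota .$$

*The comparator's loss.* We follow Neu (2015). Within one layer, $w=\frac\eta4p^*I_kY_k$ is at most $\eta$ and is nonzero at no more than one index. At that index, $u_k>0$ almost surely, and

$$\frac w{u_k+\eta}\le\frac w{u_k+w}\le\ln\Big(1+\frac w{u_k}\Big).$$

Since $\mathbb E_kw\le\frac\eta4p^*u_k\ell_k$, it follows that

$$\mathbb E_k\exp\Big(\frac\eta4\sum_{x\text{ in the layer}}p^*(\hat\ell_k-\ell_k)\Big)\le1.$$

By convexity, the same holds for the average of these exponents over the $L$ layers. Lemma 5 gives $\sum'\langle p^*,\hat\ell_k-\ell_k\rangle\le4\Gamma\iota$.

Substituting these bounds into (12) proves the lemma, since $3+1+96+64+4=168$. ∎

**Lemma 4 (Task update).** *For every $c\in\mathcal C$,*

$${\sum}'\Big[G_c(d_k)-\sum_{c'}\lambda_k(c')G_{c'}(d_k)\Big]\le505\,\Gamma\iota+\frac\kappa4{\sum}'\chi_k+2{\sum}'B_k .$$

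*Proof.* Put $\bar G_k(c)=\mathbb E_k\hat G_k(c)$. Then $|\bar G_k(c)-G_c(d_k)|\le B_k$.

Let $\xi_k(m)=1+1/(b\nu_k(m))$. This bounds the second moment of $t_{k,m}/(b\nu_k(m))$. By (11) and $\epsilon\le L$,

$$\mathbb E_k\big(\theta\hat G_k(c)\big)^2\le v_k(c).$$

Also by (11), both $\xi_k(m)$ and $\sum_m\lambda_k[m]\xi_k(m)$ are at most $3M/b\le3W$. Lemma 1 gives $\chi_k\le LK$. Hence

$$v_k(c)\le12\theta^2L^2KW\le1,\qquad\langle\lambda_k,v_k\rangle\le6\theta^2LW(\chi_k+L).\tag{13}$$

For every real $y$, we have $e^{\pm\mathrm{clip}_{[-1,1]}(y)}\le1\pm y+y^2$. Suppressing the index $c$, this gives

$$\mathbb E_ke^{-\phi_k}\le(1-\theta\bar G_k+v_k)e^{-v_k}\le e^{-\theta\bar G_k},$$

$$\mathbb E_ke^{\phi_k}\le(1+\theta\bar G_k+v_k)e^{v_k}\le1+\theta\bar G_k+7v_k .$$

The last step uses $|\theta\bar G_k|\le\sqrt{v_k}\le1$ and $e^{v_k}\le1+2v_k$.

Apply Lemma 5 to the first inequality for each $c$, and to the $\lambda_k$-average of the second. We obtain

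$$\theta{\sum}'\bar G_k(c)\le{\sum}'\phi_k(c)+\iota,\qquad{\sum}'\ln\langle\lambda_k,e^{\phi_k}\rangle\le{\sum}'\langle\lambda_k,\theta\bar G_k+7v_k\rangle+\iota .$$

Since $\lambda_{t+1}(c)\le1$, update (2) implies $\sum'\phi_k(c)\le\ln|\mathcal C|+\sum'\ln\langle\lambda_k,e^{\phi_k}\rangle$. Combining these inequalities with (13) and $\ln|\mathcal C|\le\iota$ gives

$${\sum}'\big[\bar G_k(c)-\langle\lambda_k,\bar G_k\rangle\big]\le\frac{3\iota}\theta+42\,\theta LW{\sum}'(\chi_k+L)\le504\,\Gamma\iota+\frac\kappa4{\sum}'\chi_k+\frac\Gamma4 .$$

Replacing $\bar G_k$ by the true values costs at most $2\sum'B_k$. ∎

## D Supporting Lemmas

Both lemmas in this appendix are standard.

**Lemma 5 (Ville's inequality).** *If $X_k$ is adapted and $\mathbb E_ke^{X_k}\le1$, then with probability at least $1-e^{-\iota}$ every partial sum of the $X_k$ is at most $\iota$. In particular, for adapted $Q_k\ge0$, each of the following holds for all partial sums with that probability:*

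- *(a) If $Q_k\le q$, then $\sum Q_k\le2\sum\mathbb E_kQ_k+q\iota$.*
- *(b) If $Q_k\le q$, then $\sum\mathbb E_kQ_k\le2\sum Q_k+2q\iota$.*
- *(c) For fixed $s>0$, $\sum(\mathbb E_kQ_k-Q_k)\le\frac s2\sum\mathbb E_kQ_k^2+\iota/s$.*

*Proof.* The first claim is the maximal inequality for the nonnegative supermartingale $\exp(\sum X_k)$. Parts (a) and (b) follow from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Part (c) follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. ∎

**Lemma 6 (Mirror descent step).** *Let $d,f\ge0$, and let $d^+$ minimize $\eta\langle\cdot,f\rangle+\Phi(\cdot,d)$ over a compact convex set $\mathcal D$ of nonnegative vectors. For every $a\in\mathcal D$,*

$$\eta\langle d-a,f\rangle\le\Phi(a,d)-\Phi(a,d^+)+\frac{\eta^2}2\langle d+\eta,f^2\rangle .$$

*The vector $d$ need not belong to $\mathcal D$.*

*Proof.* Define $\tilde d$ by $\tilde d+\eta=(d+\eta)e^{-\eta f}$. Direct expansion gives

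$$\eta\langle d-a,f\rangle=\Phi(a,d)-\Phi(a,\tilde d)+\langle d+\eta,\ e^{-\eta f}-1+\eta f\rangle .$$

The point $d^+$ is the Bregman projection of $\tilde d$ onto $\mathcal D$, so $\Phi(a,\tilde d)\ge\Phi(a,d^+)$. The inequality $e^{-y}-1+y\le y^2/2$ for $y\ge0$ completes the proof. ∎
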